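# Pareto Tails of Optimal Wealth under Short-Selling Prohibition

Claude

*Autonomous unpublished manuscript*

We determine which moments of optimal wealth are guaranteed in the Brownian consumption–investment model with bounded coefficients and no short-selling. Terminal wealth is assumed to carry utility, and relative risk aversion to have finite positive limits at zero and at infinity. If short sales are allowed, optimal terminal wealth has moments of all orders. Prohibiting them can produce a Pareto tail at each end where the limiting risk aversion differs from one. We find the smallest tail exponents over all markets with given bounds on the interest rate and on the long-only Sharpe ratio. They solve an explicit equation, and they are attained in a one-stock market whose coefficients change at most once.

*AMS 2020 subject classifications.* Primary 91G10; secondary 60G44, 93E20.

*Key words and phrases.* Short-selling, complementary slackness, Pareto tails, reverse Hölder inequality, zigzag martingales.

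## 1. Introduction

This paper concerns the wealth of an agent who consumes and invests optimally on $[0,T]$, and who may borrow but may not sell stocks short. The market is that of Xu and Shreve (1992a): a bond and $d$ stocks, driven by $d$ Brownian motions, with bounded random coefficients. Suppose that relative risk aversion is bounded above and away from zero. If short sales were allowed, optimal terminal wealth would be bounded above and below by powers of the state price density, and so would have moments of all orders, positive and negative. The same holds under the prohibition when the coefficients are constant [Xu and Shreve (1992b)]. We ask two questions about random coefficients:

1. Can the prohibition, which only removes strategies, destroy some of these moments?
2. If so, which moments do given bounds on the coefficients guarantee?

The answer is simplest for an agent who values only terminal wealth and has constant relative risk aversion $\gamma\ne1$. Let the interest rate be constant, and let no long-only portfolio have a Sharpe ratio above $k>0$. Define $m>0$ by

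$$
\Big(\frac{m+1+\gamma}{m}\Big)^{1+\gamma}\Big(\frac{m+\gamma}{m+1}\Big)^{1-\gamma}
=\exp\Big(\frac{|1-\gamma|}{2\gamma}\,k^2T\Big). \tag{1.1}
$$

We prove that optimal terminal wealth has a finite moment of order $p$ in every such market *if and only if*

$$
-\gamma-m<p<1+m. \tag{1.2}
$$

For example, an agent with square-root utility is assured of finite variance exactly when $k^2T<\log(375/32)\approx2.46$.

Our results also cover intermediate consumption, random interest rates, a lower bound on the Sharpe ratio, and every utility function whose relative risk aversion has finite positive limits at $0$ and $\infty$. In that generality we find both critical exponents, but do not decide the moments of exactly critical order. The worst case occurs with a single stock of unit volatility, whose coefficients jump at most once, at a path-dependent time. The permitted jump may be as small as we please and the tails are still of Pareto type.

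Existence of optimal policies is well understood. The duality of Xu and Shreve (1992a) was extended to convex constraints by Cvitanić and Karatzas (1992), and to semimartingale markets with cone constraints by Karatzas and Žitković (2003). Less is known about integrability. For power utility, Hu, Imkeller and Müller (2005) obtained BMO estimates for optimal strategies, and Nutz (2010) related bounds on the opportunity process to inequalities of reverse Hölder type. The closest work is that of Kramkov and Weston (2016). For incomplete markets and risk aversion between two positive constants, they showed that the dual optimizer inherits a Muckenhoupt condition from a martingale measure. With the theory in Kazamaki (1994), such estimates give a moment of *some* order greater than one for the dual optimizer. They do not identify the critical order, or show that it can be finite when the coefficients are bounded. The counterexamples of Kramkov and Weston, and those of Frei, Mocha and Westray (2012), lie outside the bounded, finite-horizon setting. We know of no earlier determination of these exponents.

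Our approach rests on the complementary slackness condition $\pi^T\tilde\pi=0$ of Xu and Shreve, which links the portfolio $\pi$ to the dual control $\tilde\pi$. It says that wealth and its marginal utility behave, up to lower-order terms, like orthogonal martingales. The bounds on the coefficients confine this pair to a strip around the graph of $U'$. With one stock, the pair can zigzag in the strip: wealth moves while the agent holds the stock, and marginal utility moves while the prohibition binds. Alternating the two motions carries wealth a long way at only polynomial cost in probability.

Zigzag martingales and separately concave functions go back to Burkholder (1984) and Aumann and Hart (1986). Our extremal process adapts the staircase laminates of Faraco (2003), Conti, Faraco and Maggi (2005) and Astala, Faraco and Székelyhidi (2008). Vasyunin (2004) used Bellman functions for the related problem of sharp reverse Hölder inequalities for Muckenhoupt weights, where there is no orthogonality.

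Section 2 formulates the problem and Section 3 locates the strip. Section 4 proves that the moments are finite, and Section 5 constructs the extremal market. The results are collected in Corollary 5.3.

## 2. Formulation of the problem

### 2.1. Assets

Let $w$ be a $d$-dimensional Brownian motion with augmented filtration $\{\mathcal F(t)\}$. A *market* consists of an interest rate $r$, a vector $b$ of mean rates of return and a $d\times d$ volatility matrix $\sigma$. These are bounded and progressively measurable, and $\sigma\sigma^T$ is uniformly positive definite. Put

$$
\beta(t)=\exp\Big(-\int_0^t r\,ds\Big),\qquad \theta=\sigma^{-1}(b-r\mathbf 1).
$$

Let $\hat\theta$ be the projection of $\theta$ on the cone $\sigma^T\mathbb R^d_+$. Then

$$
\hat\theta^T\theta=\|\hat\theta\|^2,\qquad \hat\pi\triangleq\sigma(\hat\theta-\theta)\ge0, \tag{2.1}
$$

and $\|\hat\theta\|$ is the positive part of the best long-only Sharpe ratio.

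Fix numbers $r_0\le r_1$ and $0\le k_0<k_1$. We denote by $\mathcal M$ the class of all markets, in all dimensions, with

$$
r_0\le r(t)\le r_1,\qquad k_0\le\|\hat\theta(t)\|\le k_1 .
$$

### 2.2. Utility functions

Let $U\in C^2(0,\infty)$ satisfy $U'>0$ and $U''<0$. We assume throughout that $R(x)=-xU''(x)/U'(x)$ has limits

$$
\gamma_+=\lim_{x\to\infty}R(x)\in(0,\infty),\qquad \gamma_-=\lim_{x\downarrow0}R(x)\in(0,\infty). \tag{2.2}
$$

Choose $a\in(0,1)$ with $a\le R\le1/a$. Let $I$ be the inverse of $U'$, and put $J_y(v)=I(yv)/I(y)$. Then

$$
J_y(v)\ \text{ lies between }\ v^{-a}\ \text{ and }\ v^{-1/a}. \tag{2.3}
$$

We treat two cases together. At the *rich end*, $y\downarrow0$ and $\gamma=\gamma_+$. At the *poor end*, $y\uparrow\infty$ and $\gamma=\gamma_-$. A *neighborhood of the end* is an interval $(0,y')$ in the first case and $(y',\infty)$ in the second. At either end, $J_y(v)\to v^{-1/\gamma}$ locally uniformly in $v$.

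Let $\iota\in\{0,1\}$ indicate whether there is intermediate consumption. Let $\mu$ be the unit mass at $T$ plus $\iota$ times Lebesgue measure on $[0,T]$. Finally, fix a Borel weight $D$ on $[0,T]$, bounded above and away from zero.

### 2.3. Optimal systems

A progressively measurable pair $(C,\pi)$ is *admissible* for $x>0$ if $C\ge0$, $\pi\ge0$, $\int_0^T(C+\|\pi\|^2)\,dt<\infty$ a.s., and the solution of

$$
dX=(rX-\iota C)\,dt+\pi^T\sigma(dw+\theta\,dt),\qquad X(0)=x, \tag{2.4}
$$

is nonnegative. Write $c(t)=C(t)$ for $t<T$ and $c(T)=X(T)$. The agent maximizes $E\int D\,U(c)\,d\mu$.

A *dual control* is a progressively measurable $\tilde\pi\ge0$ with $\int_0^T\|\tilde\pi\|^2dt<\infty$ a.s. It defines $Z_{\tilde\pi}$ by

$$
dZ_{\tilde\pi}=-Z_{\tilde\pi}(\theta+\sigma^{-1}\tilde\pi)^Tdw,\qquad Z_{\tilde\pi}(0)=1.
$$

By Itô's rule,

$$
\beta Z_{\tilde\pi}X+\int_0^\cdot\beta Z_{\tilde\pi}(\iota C+\pi^T\tilde\pi)\,dt \tag{2.5}
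$$

is a nonnegative local martingale. Hence

$$
E\Big[\int_{[t,T]}\beta Z_{\tilde\pi}c\,d\mu\,\Big|\,\mathcal F(t)\Big]\le\beta(t)Z_{\tilde\pi}(t)X(t). \tag{2.6}
$$

**DEFINITION 2.1.** An *optimal system* for $x$ consists of an admissible pair and a positive process $Y=Y(0)\beta Z_{\tilde\pi}$, with $\tilde\pi$ a dual control, such that

$$
c=I(Y/D),\qquad \pi^T\tilde\pi=0,\qquad E\int Yc\,d\mu=xY(0). \tag{2.7}
$$

These are conditions (4.2)–(4.5) of Xu and Shreve (1992a). They make (2.5) a martingale, so (2.6) holds with equality for this $\tilde\pi$, and $X>0$. The next statement is known.

**PROPOSITION 2.2.** *In every market, and for every $x>0$, an optimal system exists. The pair in any optimal system is optimal, and the optimal wealth process is unique.*

PROOF. The bounds on $R$ imply that the value is finite, as in Proposition 2.5 of Xu and Shreve (1992a), and that $U$ has reasonable asymptotic elasticity. Optimality follows from (2.6) and the inequality $DU(c')\le DU(c)+Y(c'-c)$. Strict concavity determines $c$, and equality in (2.6) then determines $X$.

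For existence we use Karatzas and Žitković (2003), Theorems 2.10 and 3.10. They provide an optimal $c$, a number $y>0$ and a right-continuous process $Y\ge0$, with $Y(0)\le y$, such that:

- $YX'$ is a supermartingale for each admissible wealth process $X'$ without consumption;
- $c=I(Y/D)$ and $E\int Yc\,d\mu=xy$.

Since $Y(T)>0$, the multiplicative decomposition in the Brownian filtration gives $Y=Y(0)\beta Z_{\tilde\pi}F$. Here $\tilde\pi$ is $\mathbb R^d$-valued, and $F$ is predictable and nonincreasing with $F(0)=1$. Testing against arbitrarily large constant proportions in each stock shows that $\tilde\pi\ge0$. Now (2.6) forces $F\equiv1$ and $Y(0)=y$, and (2.5) forces $\pi^T\tilde\pi=0$. □

### 2.4. The exponents

For $\gamma,m>0$ define

$$
A=\Big(1+\frac\gamma m\Big)\Big(1+\frac\gamma{m+1}\Big),\qquad
B=\Big(1+\frac1m\Big)\Big(1+\frac1{m+\gamma}\Big),\qquad
\Delta_\gamma(m)=\log A+\gamma\log B. \tag{2.8}
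$$

The function $\Delta_\gamma$ decreases strictly from $\infty$ to $0$, and $e^{\Delta_\gamma(m)}$ is the left-hand side of (1.1). Direct computation gives

$$
\frac\gamma{A-1}+\frac1{B-1}=m,\qquad \Delta_{1/\gamma}(m/\gamma)=\frac{\Delta_\gamma(m)}\gamma. \tag{2.9}
$$

For $\alpha\in[0,1]$, put $r_\alpha=(1-\alpha)r_0+\alpha r_1$ and $k_\alpha=(1-\alpha)k_0+\alpha k_1$. Given $\gamma$, let

$$
q=\frac{1-\gamma}\gamma,\qquad \rho_\alpha=r_\alpha+\frac{k_\alpha^2}{2\gamma},\qquad
h_\alpha(t)=\int_{[t,T]}D(s)^{1/\gamma}e^{q\rho_\alpha(s-t)}\,\mu(ds).
$$

Each $h_\alpha$ is Lipschitz and bounded away from zero. Put $\underline h=\min(h_0,h_1)$, $\overline h=\max(h_0,h_1)$ and

$$
\delta(\gamma)=\gamma\max_{0\le t\le T}\log\frac{\overline h(t)}{\underline h(t)}. \tag{2.10}
$$

If $\gamma\neq1$, then $\underline h<h_{1/2}<\overline h$ on $[0,T)$, and the maximum is attained at some $t^*<T$. In the absence of intermediate consumption,

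$$
\delta(\gamma)=|1-\gamma|\,T\Big(r_1-r_0+\frac{k_1^2-k_0^2}{2\gamma}\Big).
$$

**DEFINITION 2.3.** Let $m(\gamma)$ solve $\Delta_\gamma(m)=\delta(\gamma)$ if $\gamma\ne1$, and let $m(1)=\infty$. The *critical exponents* are

$$
p_+=1+m(\gamma_+),\qquad p_-=\gamma_-+m(\gamma_-).
$$

## 3. Relations between wealth and marginal utility

In this section and the next we fix a market in $\mathcal M$ and an optimal system. The letter $K$ denotes a nonrandom constant, independent of time, which may change from line to line. We write $F\asymp F'$ if $F'/K\le F\le KF'$.

### 3.1. Rough bounds

Fix $t$, and for $s\ge t$ put

$$
y=Y(t),\qquad h=\frac{X(t)}{I(y)},\qquad \xi(s)=\frac{Y(s)}{y},\qquad z=\frac\xi D,\qquad
\hat\xi(s)=\frac{\beta(s)Z_{\hat\pi}(s)}{\beta(t)Z_{\hat\pi}(t)} .
$$

The process $\hat\xi$ has bounded conditional moments of every real order. Write $\langle F\rangle=E[\int_{[t,T]}F\,d\mu\mid\mathcal F(t)]$. Since $c/I(y)=J_y(z)$ on $[t,T]$, (2.6) yields

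$$
\langle\hat\xi J_y(z)\rangle\le h=\langle\xi J_y(z)\rangle. \tag{3.1}
$$

We shall also use the estimate

$$
vJ_y(v)+\Big|\int_v^1J_y\Big|\le K\big(v^{1-a}+J_y(v)^{1-a}\big),\qquad v>0. \tag{3.2}
$$

For $v\ge1$ it follows from $J_y(v)\le v^{-a}$. For $v\le1$, the left-hand side equals $1+\int_1^{J_y(v)}J_y^{-1}(j)\,dj$, and $J_y^{-1}(j)\le j^{-a}$ when $j\ge1$.

The upper bound on $X$ in the next lemma, and the device that proves it, are adapted from Kramkov and Weston (2016), Lemma 3.6.

**LEMMA 3.1.** *We have $X\asymp I(Y)\asymp c$. Moreover, $\langle z\rangle\le K$ and $\langle J_y(z)^{1-a/2}\rangle\le K$.*

PROOF. As $Y/\beta$ is a supermartingale, $\langle z\rangle\le K$. For each $p\in(0,1)$, Hölder's inequality and (3.1) give

$$
\langle J_y(z)^p\rangle\le K_ph^p. \tag{3.3}
$$

Thus (3.1) and (3.2) imply $h\le K(1+h^{1-a})$, and $h$ is bounded above.

By Markov's inequality, $z(T)\le K$ with conditional probability at least $1/2$. On this event $J_y(z(T))\ge1/K$, so (3.3) also bounds $h$ below. The remaining claims follow from (2.3), (3.3) and the continuity of $X$ and $Y$. □

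### 3.2. Sharp bounds

For power utility, the next result is a bound on the opportunity process of the kind studied by Nutz (2010). We need it near each end for general $U$.

**STRIP THEOREM 3.2.** *Fix an end and $\varepsilon>0$. There is a nonrandom neighborhood of the end such that, almost surely, whenever $Y(t)$ lies in it,*

$$
e^{-\varepsilon}\underline h(t)\le\frac{X(t)}{I(Y(t))}\le e^{\varepsilon}\overline h(t). \tag{3.4}
$$

PROOF. By continuity it suffices to treat each fixed $t$. The symbol $o(1)$ denotes a term bounded by a nonrandom function of $y$, independent of $t$, which vanishes at the end. Lemma 3.1 and (2.3) give

$$
\big\langle\big(1+z^{1-a}+J_y(z)^{1-a}\big)1_{\{z\notin[1/L,L]\}}\big\rangle\le KL^{-a^2/2},\qquad L\ge1. \tag{3.5}
$$

If $\gamma=1$, then $vJ_y(v)\to1$ locally uniformly. By (3.1), (3.2) and (3.5), $h=\langle D\rangle+o(1)$, which proves the claim.

Let $\gamma\ne1$, and define the convex function

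$$
\Phi_y(v)=\frac1q+\int_v^1J_y .
$$

It converges locally uniformly to $v^{-q}/q$, so $vJ_y(v)-q\Phi_y(v)\to0$. The same three relations now give

$$
h/q=\langle D\Phi_y(z)\rangle+o(1). \tag{3.6}
$$

We first bound this from above. By convexity,

$$
D\Phi_y(z)\le D\Phi_y(\hat\xi/D)+J_y(z)(\hat\xi-\xi),
$$

and by (3.1) the last term makes a nonpositive contribution. The function $|\Phi_y(v)|$ is bounded by $K(v^{1/a}+v^{-1/a})$, and $\hat\xi$ has all moments. Therefore

$$
\langle D\Phi_y(z)\rangle\le\frac1q\langle D^{1/\gamma}\hat\xi^{-q}\rangle+o(1)\le\frac{h_1(t)}q+o(1). \tag{3.7}
$$

For the last step, note that $\hat\xi(s)^{-q}$ is a positive martingale starting at one, multiplied by $\exp\big(q\int_t^s(r+\|\hat\theta\|^2/2\gamma)\,du\big)$, and that $u\mapsto e^{qu}/q$ is increasing.

For the lower bound, let $\theta_0=k_0\hat\theta/\|\hat\theta\|$, with $\theta_0=0$ if $k_0=0$, and solve

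$$
dG=G\big[(r_0+k_0^2/\gamma)\,ds+\gamma^{-1}\theta_0^Tdw\big],\qquad G(t)=1.
$$

Since $\theta_0\in\sigma^T\mathbb R^d_+$, (2.1) gives $\theta_0^T(\theta+\sigma^{-1}\tilde\pi)\ge k_0^2$. Hence $\xi G$ is a supermartingale. Also $G(s)$ is conditionally lognormal, with

$$
E[G(s)^{1-\gamma}\mid\mathcal F(t)]=e^{(1-\gamma)\rho_0(s-t)}.
$$

Put

$$
\Psi_y(j)=\min_{v>0}\{\Phi_y(v)+jv\}=\frac1{1-\gamma}+\int_1^jJ_y^{-1}.
$$

This converges locally uniformly to $j^{1-\gamma}/(1-\gamma)$, with bounds polynomial in $j$ and $1/j$. With $\ell(s)=D(s)^{1/\gamma}e^{q\rho_0(s-t)}$, we obtain

$$
\langle D\Phi_y(z)\rangle\ge\langle D\Psi_y(\ell G)\rangle-\langle\ell G\xi\rangle
\ge\frac{\langle\ell\rangle}{1-\gamma}-\langle\ell\rangle+o(1)=\frac{h_0(t)}q+o(1). \tag{3.8}
$$

By (3.6)–(3.8), $h$ is within $o(1)$ of $[\underline h(t),\overline h(t)]$. □

## 4. Finiteness of moments

In this section we show that a pair of nearly orthogonal martingales cannot travel far along a strip, and apply this to $(X,Y)$.

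### 4.1. A separately concave function

The function $H_0$ below is a superposition of piecewise bilinear functions of the type used by Šverák (1992).

**LEMMA 4.1.** *Let $\gamma,m>0$, let $A,B$ be given by (2.8), and let $B^{-\gamma}<u_0\le u_1<A$. There are $H\in C^2((0,\infty)^2)$ and $K$ such that, wherever $u_0\le vx^\gamma\le u_1$,*

$$
H\asymp x^{1+m},\qquad |xH_x|+|vH_v|+|xvH_{xv}|\le KH,\qquad \max\{x^2H_{xx},\,v^2H_{vv}\}\le-H/K .
$$

PROOF. Put $\bar x=\max(x,v^{-1/\gamma})$ and

$$
H_0(x,v)=\int_0^{\bar x}(x-u)(u^{-\gamma}-v)\,u^{m+\gamma-1}\,du .
$$

The integrand vanishes at $u=\bar x$. Differentiating on each side of the curve $vx^\gamma=1$, we find

$$
(H_0)_{xx}=-(v-x^{-\gamma})^+x^{m+\gamma-1},\qquad
(H_0)_{vv}=-\frac{(\bar x-x)\bar x^{m+\gamma}}{\gamma v},\qquad
(H_0)_{xv}=-\frac{\bar x^{m+\gamma}}{m+\gamma}.
$$

The first and second derivatives are continuous across the curve. Thus $H_0$ is $C^2$ and concave in each variable.

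Where $vx^\gamma\ge1$,

$$
H_0=\frac{x^{1+m}}{(m+\gamma)(m+\gamma+1)}\,(A-vx^\gamma).
$$

Where $vx^\gamma\le1$,

$$
H_0=\frac{\gamma\,\bar x^{1+m}}{m(m+\gamma)}\,\big(xv^{1/\gamma}-B^{-1}\big).
$$

Hence $H_0>0$ when $B^{-\gamma}<vx^\gamma<A$. Set

$$
H=H_0-\varepsilon\big(x^{1+m}+v^{-(1+m)/\gamma}\big).
$$

For small $\varepsilon>0$, we have $H>0$, $H_{xx}<0$ and $H_{vv}<0$ on the compact segment $\{1\}\times[u_0,u_1]$. The assertions follow from the scaling relation $H(\lambda x,\lambda^{-\gamma}v)=\lambda^{1+m}H(x,v)$. □

**PROPOSITION 4.2.** *Let $\gamma,m>0$ and $0\le\delta<\Delta_\gamma(m)$. There is $\varepsilon>0$ with the following property. Let $\tau\le\tau'\le T$ be stopping times, and let $\eta_1,\eta_2$ be positive Itô processes with $d\eta_i=\eta_i(\nu_i\,dt+\varphi_i^Tdw)$. Suppose that on $[\tau,\tau')$ the process $\log(\eta_1^\gamma\eta_2)$ stays in a fixed interval of length $\delta$, and that for some constant $L$,*

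$$
|\nu_1|+|\nu_2|+|\varphi_1^T\varphi_2|\le L+\varepsilon\big(\|\varphi_1\|^2+\|\varphi_2\|^2\big). \tag{4.1}
$$

*Then, with $K$ depending only on $\gamma,m,\delta,L$ and $T$,*

$$
P\Big(\sup_{[\tau,\tau')}\eta_1>\lambda\,\Big|\,\mathcal F(\tau)\Big)\le K\big(\eta_1(\tau)/\lambda\big)^{1+m},\qquad\lambda>0 .
$$

PROOF. Since $e^\delta<AB^\gamma$, we can multiply $\eta_2$ by a constant so that $(\eta_1,\eta_2)$ stays in a region covered by Lemma 4.1. By that lemma, the drift of $H(\eta_1,\eta_2)$ is at most

$$
H\Big[K\big(|\nu_1|+|\nu_2|+|\varphi_1^T\varphi_2|\big)-\frac1{2K}\big(\|\varphi_1\|^2+\|\varphi_2\|^2\big)\Big].
$$

With $\varepsilon=1/(2K^2)$, this is at most $KLH$. So $e^{-KLt}H(\eta_1,\eta_2)$ is a nonnegative local supermartingale between $\tau$ and $\tau'$. Apply the maximal inequality and use $H\asymp\eta_1^{1+m}$. □

### 4.2. The moment bound

**MOMENT THEOREM 4.3.** *In every market of $\mathcal M$, optimal wealth satisfies*

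$$
E\sup_{0\le t\le T}X(t)^p<\infty\qquad\text{for }-p_-<p<p_+ .
$$

*The same holds for the optimal consumption $I(Y/D)$.*

PROOF. Fix an end and $0<m<m(\gamma)$. Choose $\delta$ with $\delta(\gamma)<\delta<\Delta_\gamma(m)$. We smooth $I$ by setting

$$
\psi(u)=-\gamma\int_{-1/2}^{1/2}\log I(e^{u+v})\,dv .
$$

Then $\psi\in C^2$, and $\psi(u)+\gamma\log I(e^u)$ is bounded. As $e^u$ tends to the end, (2.2) gives

$$
\psi(u)+\gamma\log I(e^u)\to0,\qquad\psi'(u)\to1,\qquad\psi''(u)\to0 .
$$

Put $\eta_1=X/\underline h$ and $\eta_2=\exp\psi(\log Y)$. By Lemma 3.1, $\eta_1\asymp X$ and $\eta_2\asymp X^{-\gamma}$. By Theorem 3.2, $\log(\eta_1^\gamma\eta_2)$ stays in a fixed interval of length $\delta$ while $Y$ is near the end.

With $\vartheta=\theta+\sigma^{-1}\tilde\pi$, Itô's rule gives

$$
\begin{aligned}
\varphi_1&=\sigma^T\pi/X, & \nu_1&=r-\iota C/X-\underline h'/\underline h+\varphi_1^T\theta,\\
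\varphi_2&=-\psi'\vartheta, & \nu_2&=-r\psi'+\tfrac12\big(\psi''+(\psi')^2-\psi'\big)\|\vartheta\|^2 .
\end{aligned}
$$

Complementary slackness implies

$$
\varphi_1^T\varphi_2=-\psi'\,\varphi_1^T\theta .
$$

Both $\theta$ and $C/X$ are bounded. So for any $\varepsilon>0$, (4.1) holds with some $L$ while $Y$ is in a small enough neighborhood $\mathcal N$ of the end.

At the rich end, choose $n>0$ so small that $2n<Y(0)$ and that $Y/\beta\le2n$ implies $Y\in\mathcal N$. Let $[\tau_j,\tau_j')$ be the successive intervals which begin when $Y/\beta$ reaches $n$ and end when it returns to $2n$, all truncated at $T$. Since $Y/\beta$ is a nonnegative supermartingale, each return has conditional probability at most $1/2$. Hence $\sum_jP(\tau_j<T)\le2$. Outside these intervals, and at their left endpoints, $X$ is bounded by a constant. Applying Proposition 4.2 on each interval and summing gives

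$$
P\big(\sup X>\lambda\big)\le K\lambda^{-1-m}. \tag{4.2}
$$

At the poor end, take $n>Y(0)$ large, and use the intervals which begin when $Y/\beta$ reaches $2n$ and end when it returns to $n$. Again their expected number is at most $2$. By (2.9), Proposition 4.2 applies to the pair $(\eta_2,\eta_1)$ with parameters $(1/\gamma,\,m/\gamma,\,\delta/\gamma)$. It gives $P(\sup\eta_2>\lambda)\le K\lambda^{-1-m/\gamma}$, that is,

$$
P\big(\inf X<1/\lambda\big)\le K\lambda^{-\gamma-m}. \tag{4.3}
$$

Since $m<m(\gamma)$ was arbitrary, the theorem follows. □

**REMARK 4.4.** We have used only that $\mathbb R^d_+$ is a closed convex cone. Theorem 4.3 therefore holds for any such constraint on $\pi$, with $\tilde\pi$ in the dual cone and $\hat\theta$ the corresponding projection. This includes incomplete Brownian markets.

The theorem also gives $E\sup|\log Z_{\tilde\pi}|<\infty$, and hence, by localization, $E\int_0^T\|\tilde\pi\|^2dt<\infty$. So the optimal dual controls of this paper belong to the class used by Xu and Shreve.

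## 5. Existence of extremal markets

We now take $d=1$ and $\sigma\equiv1$. We construct the optimal system first, and choose the coefficients to fit it.

### 5.1. Constant regimes

Say that *regime $\alpha$* is in force when $r=r_\alpha$ and $\theta=k_\alpha$. Put

$$
\xi_\alpha(u)=\exp\big(-k_\alpha w(u)-(r_\alpha+k_\alpha^2/2)u\big),
$$

$$
f_\alpha(t,y)=E\int_{[t,T]}\xi_\alpha(s-t)\,I\big(y\,\xi_\alpha(s-t)/D(s)\big)\,\mu(ds).
$$

This function is jointly continuous in $(\alpha,t,y)$. In $y$ it is $C^1$ and decreases from $\infty$ to $0$. Dominated convergence shows that, at either end,

$$
f_\alpha(t,y)/I(y)\to h_\alpha(t)\quad\text{uniformly in }(\alpha,t). \tag{5.1}
$$

Suppose that $X(\tau)=f_\alpha(\tau,Y(\tau))$ at a stopping time $\tau<T$, where $\alpha$ is $\mathcal F(\tau)$-measurable. To *continue in regime $\alpha$* is to use that regime after $\tau$, with

$$
\tilde\pi=0,\qquad C=I(Y/D),\qquad \pi=-k_\alpha Y\,\partial_yf_\alpha(t,Y)\ge0 .
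$$

This is the classical unconstrained solution [Karatzas, Lehoczky and Shreve (1987)]. The formula for $\pi$ follows by applying Clark's formula for each $s$ and integrating against $\mu$. After $\tau$ we have $X(t)=f_\alpha(t,Y(t))$. In particular $X(T)=I(Y(T)/D(T))$, and

$$
E\Big[\int_{[\tau,T]}Yc\,d\mu\,\Big|\,\mathcal F(\tau)\Big]=X(\tau)Y(\tau). \tag{5.2}
$$

Given $x$, let $(X^\circ,Y^\circ)$ be the optimal system obtained by using regime $1/2$ from time zero. Because $k_{1/2}>0$, the process $Y^\circ$ is a nondegenerate geometric Brownian motion.

### 5.2. Staircases

Fix an end with $\gamma\ne1$. Put $(\varsigma,p^*)=(1,p_+)$ at the rich end and $(\varsigma,p^*)=(-1,p_-)$ at the poor end. In this subsection, $\kappa>0$ and $K$ denote constants that depend on neither $\varepsilon$ nor $t_0$.

**LEMMA 5.1.** *For each $\varepsilon\in(0,1]$ there are $t'\in(t^*,T)$ and a neighborhood $\mathcal N$ of the end with the following property. Let $t_0\in(t^*,t')$. On any event of $\mathcal F(t_0)$ on which $Y^\circ(t_0)\in\mathcal N$, the market and the system $(X^\circ,Y^\circ)$ can be modified after $t_0$ so that:*

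*(i) regime $1/2$ is in force up to a stopping time $\tau$, and an $\mathcal F(\tau)$-measurable regime afterward;*

*(ii) $(C,\pi)$ is admissible, $\tilde\pi$ is a dual control, $\pi\tilde\pi=0$, $c=I(Y/D)$, and (5.2) holds at time $t_0$;*

*(iii) for all $\lambda\ge1$,*

$$
P\big((X(T)/X(t_0))^{\varsigma}>\lambda\mid\mathcal F(t_0)\big)\ge\kappa\lambda^{-p^*-\varepsilon}.
$$

*If $U$ is a power utility, one may take $\mathcal N=(0,\infty)$.*

PROOF. All probabilities and expectations are conditional on $\mathcal F(t_0)$.

*Step 1. The path.* Choose $m'\in(m(\gamma),m(\gamma)+\varepsilon/2)$ and numbers $\underline u,\overline u$ with

$$
\underline h(t^*)<\underline u<\overline u<\overline h(t^*),\qquad\gamma\log(\overline u/\underline u)=\Delta_\gamma(m').
$$

Let $A,B$ be given by (2.8) at $m'$. At the rich end put $u=B\underline u$, so that $(\overline u/u)^\gamma=A$. At the poor end put $u=\overline u/B$, so that $(u/\underline u)^\gamma=A$. Taking $m'$ close to $m(\gamma)$, we may assume that $u$ and $h_{1/2}(t^*)$ lie in $[\underline u+\kappa,\overline u-\kappa]$. Define

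$$
S=\{(x,y):\underline u\le x/I(y)\le\overline u\}.
$$

By (2.3), each horizontal or vertical section of $S$ is an interval whose endpoints have ratio at most $K$.

For a step size $\ell\in(0,1)$, set

$$
y_j=Y^\circ(t_0)e^{-\varsigma\gamma\ell j},\qquad x_j=uI(y_j),\qquad j\ge0,
$$

$$
V_0=(X^\circ(t_0),y_0),\qquad V_{2j+1}=(x_j,y_j),\qquad V_{2j+2}=(x_j,y_{j+1}).
$$

If $\ell$, $t'-t^*$ and $\mathcal N$ are small, all these points are interior to $S$; for $V_0$ we use (5.1).

Let $\Sigma_i$ be the segment which starts on the boundary of $S$, passes through $V_{i-1}$ and ends at $V_i$. It is horizontal for odd $i$ and vertical for even $i$. Let $g_i$ be the probability that a Brownian motion on $\Sigma_i$, started at $V_{i-1}$, exits at $V_i$. If $V_0=V_1$, we omit the first segment and put $g_1=1$. In all cases $g_1\ge\kappa$.

As $\mathcal N$ shrinks, the following limits hold uniformly in $j$. We have $x_{j+1}/x_j\to e^{\varsigma\ell}$, and the gambler's ruin formula gives

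$$
(g_{2j+2},\,g_{2j+3})\to
\begin{cases}
\Big(\dfrac{A-1}{A-e^{-\gamma\ell}},\ \dfrac{Be^{-\ell}-1}{B-1}\Big)&\text{at the rich end},\\[3mm]
\Big(\dfrac{A-1}{Ae^{\gamma\ell}-1},\ \dfrac{B-e^{\ell}}{B-1}\Big)&\text{at the poor end}.
\end{cases}
$$

Indeed, at the rich end the boundary points of the two segments have ordinate asymptotic to $Ay_j$ and abscissa $x_{j+1}/B$, respectively. At the poor end these become $y_j/A$ and $Bx_{j+1}$.

By (2.9), as $\ell\downarrow0$, the negative logarithm of the product of the two limits is $(1+m')\ell+o(\ell)$ at the rich end and $(\gamma+m')\ell+o(\ell)$ at the poor end. Fixing $\ell$ small and then shrinking $\mathcal N$, we obtain

$$
g_1\cdots g_{2j+1}\ge\kappa\,(x_j/x_0)^{-\varsigma(p^*+\varepsilon)},\qquad\text{and}\qquad g_1\cdots g_i\to0 . \tag{5.3}
$$

*Step 2. The motion.* Let $\tilde w(t)=w(t)+k_{1/2}t$, and let $\tilde P$ be the equivalent measure under which $\tilde w$ is a Brownian motion. Fix a small $\zeta>0$ with $t'+\zeta<T$.

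Start a planar process $(M,N)$ at $V_0$ at time $t_0$, and let it make successive moves. During move $i$,

$$
(dM,dN)=(L_i\,d\tilde w,\,0)\ \text{ if $i$ is odd},\qquad (dM,dN)=(0,\,-L_i\,d\tilde w)\ \text{ if $i$ is even}.
$$

The move ends when an endpoint of $\Sigma_i$ is reached or when time $2^{-i}\zeta$ has elapsed. If it ends at $V_i$ it *succeeds*, and the next move begins. Otherwise the process stops, and we call this time $\tau$.

Take $L_i$ to be the least positive integer for which the length of $\Sigma_i$ is at most $2^{-i}\zeta L_i$ and the $\tilde P$-probability of success is at least $\exp(-2^{-i})\,g_i$. It exists by Brownian scaling and is $\mathcal F(t_0)$-measurable. If $S_i$ is the event that the first $i$ moves succeed, then

$$
e^{-1}g_1\cdots g_i\le\tilde P(S_i)\le g_1\cdots g_i . \tag{5.4}
$$

Thus there are almost surely only finitely many moves. Moreover $\tau\le t_0+\zeta$, and $|\tilde w(t)-\tilde w(t_0)|\le\zeta$ on $[t_0,\tau]$. In particular, the conditional density of $P$ with respect to $\tilde P$ on $\mathcal F(\tau)$ is $1+O(\zeta)$.

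*Step 3. The system.* On $[t_0,\tau]$ keep regime $1/2$, and define

$$
Y=N\,\frac{Y^\circ}{Y^\circ(t_0)},\qquad C=I(Y/D),\qquad X=M\Gamma,
$$

where

$$
\Gamma'=r_{1/2}\Gamma-\iota C/M,\qquad\Gamma(t_0)=1 .
$$

Then $Y/N=1+O(\zeta)$. As $(M,N)\in S$, the ratio $C/M$ is bounded, so $X/M=1+O(\zeta)$ as well. Put

$$
(\pi,\tilde\pi)=(L_i\Gamma,\,0)\ \text{ during odd moves},\qquad(\pi,\tilde\pi)=(0,\,L_i/N)\ \text{ during even moves}.
$$

Itô's rule shows that $X$ solves (2.4) and that

$$
dY=-Y\big[r_{1/2}\,dt+(k_{1/2}+\tilde\pi)\,dw\big].
$$

Both controls are nonnegative and have bounded paths on $[t_0,\tau]$, and $\pi\tilde\pi=0$.

The ratio $X(\tau)/I(Y(\tau))$ is within $O(\zeta)$ of $[\underline u,\overline u]$, which is a compact subset of $(\underline h(t^*),\overline h(t^*))$. Take $\zeta$, $t'-t^*$ and $\mathcal N$ small enough. Then, by (5.1), $X(\tau)$ lies between $f_0(\tau,Y(\tau))$ and $f_1(\tau,Y(\tau))$. Let $\alpha$ be the least number in $[0,1]$ with $f_\alpha(\tau,Y(\tau))=X(\tau)$. It is $\mathcal F(\tau)$-measurable, and we continue in regime $\alpha$. This gives (i).

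*Step 4. The budget.* Let $\tau_i$ be the end of move $i$, or $\tau$ if an earlier move failed. Up to $\tau_i$, the local martingale $XY+\iota\int_{t_0}^\cdot YC\,dt$ is bounded by an $\mathcal F(t_0)$-measurable quantity. Therefore

$$
X(t_0)Y(t_0)=E\big[X(\tau)Y(\tau)1_{S_i^c}\big]+\iota E\int_{t_0}^{\tau_i}YC\,dt+E\big[X(\tau_i)Y(\tau_i)1_{S_i}\big].
$$

For $i=2j+1$, the last term is at most $K\tilde P(S_i)x_jy_j$. Since $M$ and $N$ are positive $\tilde P$-martingales up to $\tau_i$,

$$
\tilde P(S_i)\,x_j\le X(t_0),\qquad\tilde P(S_i)\,y_j\le Y(t_0).
$$

One of $x_j,y_j$ tends to zero, so the last term does too. Monotone convergence and (5.2) at $\tau$ now give (5.2) at $t_0$. This proves (ii).

*Step 5. The tail.* On $S_{2j+1}$ the process stops on a segment $\Sigma_i$ with $i>2j+1$. Hence $(I(Y(\tau))/x_j)^\varsigma\ge\kappa$. Given $\mathcal F(\tau)$, the variable $\log(Y(T)/Y(\tau))$ is Gaussian with bounded mean and variance. So, with conditional probability at least $1/2$, the ratio $X(T)/I(Y(\tau))$ lies in $[1/K,K]$. By (5.3) and (5.4),

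$$
P\big((X(T)/x_j)^\varsigma\ge\kappa\big)\ge\kappa\,(x_j/x_0)^{-\varsigma(p^*+\varepsilon)},\qquad j\ge0 .
$$

The ratios $x_{j+1}/x_j$ and $x_0/X(t_0)$ lie in $[1/K,K]$, and $x_j^\varsigma\uparrow\infty$. This yields (iii).

For power utility, every limit taken as $\mathcal N$ shrinks is an identity, so no restriction on $Y^\circ(t_0)$ is needed. □

### 5.3. The extremal market

**EXTREMAL MARKET THEOREM 5.2.** *For every $x>0$ there is a market in $\mathcal M$, with one stock, unit volatility and coefficients that change at most once, in which optimal terminal wealth satisfies*

$$
\lim_{\lambda\to\infty}\frac{\log P(X(T)>\lambda)}{\log\lambda}=-p_+,\qquad
\lim_{\lambda\to\infty}\frac{\log P(X(T)<1/\lambda)}{\log\lambda}=-p_- . \tag{5.5}
$$

*If $U$ is a power utility with $\gamma\neq1$, the market can be chosen so that, in addition,*

$$
EX(T)^{p_+}=EX(T)^{-p_-}=\infty .
$$

PROOF. Theorem 4.3 gives the upper bounds in (5.5) in every market. This settles any end with $\gamma=1$, and if both ends are of this kind there is nothing more to prove.

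Assign each $n\ge1$ to an end with $\gamma\neq1$, using each such end infinitely often. Let $t_n'$ and $\mathcal N_n$ be given by Lemma 5.1 with $\varepsilon_n=8^{-n}$. Choose distinct times $t_n<t'_n$ which, for each end, decrease strictly to the corresponding $t^*$. Among the times $t_l<t_n$ there is a largest, which we call $t_n^-$.

Shrink $\mathcal N_n$ until $O_n=\{Y^\circ(t_n)\in\mathcal N_n\}$ has probability at most $2^{-n-1}$. Put

$$
\Omega_n=O_n\setminus\bigcup_{l:\,t_l<t_n}O_l\ \in\ \mathcal F(t_n).
$$

These events are disjoint. The union being removed belongs to $\mathcal F(t_n^-)$ and has probability at most $1/2$. Since $P(O_n\mid\mathcal F(t_n^-))>0$ a.s., we have $P(\Omega_n)>0$.

On $\Omega_n$, make the modification of Lemma 5.1 at time $t_n$. Elsewhere keep regime $1/2$ and the system $(X^\circ,Y^\circ)$. The resulting coefficients are progressively measurable, change at most once, and define a market in $\mathcal M$. By (ii), no modification alters $E\int Yc\,d\mu$. Thus (2.7) holds, and $X$ is the optimal wealth process by Proposition 2.2.

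Apply (iii) on a nonnull part of $\Omega_n$ on which $X^\circ(t_n)^\varsigma$ is bounded below. It gives

$$
\liminf_{\lambda\to\infty}\frac{\log P(X(T)^\varsigma>\lambda)}{\log\lambda}\ge-p^*-\varepsilon_n .
$$

Letting $n\to\infty$ along each end proves (5.5).

For power utility we are free to choose $O_n$ differently. Let it be an event of probability $2^{-n-1}$ determined by $w(t_n)-w(t_n^-)$. Then $P(\Omega_n)\ge2^{-n-2}$. Integrating (iii) and using the Cauchy–Schwarz inequality, we get

$$
EX(T)^{\varsigma p^*}\ge\frac\kappa{\varepsilon_n}E\big[X^\circ(t_n)^{\varsigma p^*}1_{\Omega_n}\big]
\ge\frac{\kappa\,8^n\,P(\Omega_n)^2}{E\,X^\circ(t_n)^{-\varsigma p^*}} .
$$

The denominator is bounded in $n$, so the right-hand side tends to infinity along each end. □

We now collect the results.

**COROLLARY 5.3.** *Assume (2.2), and fix $x>0$.*

*(a) If $-p_-<p<p_+$, then $EX(T)^p<\infty$ in every market of $\mathcal M$. There is one market of $\mathcal M$ in which $EX(T)^p=\infty$ for all $p>p_+$ and all $p<-p_-$. In particular, all moments are guaranteed if and only if $\gamma_+=\gamma_-=1$.*

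*(b) Let $U'(x)=x^{-\gamma}$ with $\gamma\ne1$, and put $m=m(\gamma)$. Then $EX(T)^p<\infty$ in every market of $\mathcal M$ if and only if (1.2) holds.*

*(c) For the utility in (b), the optimal dual density satisfies*

$$
\sup_\tau\Big\|E\big[(Z_{\tilde\pi}(T)/Z_{\tilde\pi}(\tau))^p\mid\mathcal F(\tau)\big]\Big\|_\infty<\infty
$$

*in every market of $\mathcal M$, the supremum being over stopping times $\tau\le T$, if and only if*

$$
-\frac{1+m}\gamma<p<1+\frac m\gamma .
$$

PROOF. Parts (a) and (b) follow from Theorems 4.3 and 5.2. In (c) we have $Z_{\tilde\pi}\asymp X^{-\gamma}$ by Lemma 3.1, so necessity follows from (b). For power utility, the $o(1)$ terms in Theorem 3.2 vanish and $\psi$ is affine with slope one. Hence both applications of Proposition 4.2 in the proof of Theorem 4.3 can be made on the whole of $[\tau,T)$, and this gives sufficiency. □

The example in Section 1 follows from $2\Delta_{1/2}(1)=\log(375/32)$.

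**REMARK 5.4.** For fixed $\gamma$, (2.8) gives $m\sim4\gamma/\delta$ as $\delta\downarrow0$, while $m$ is of order $e^{-\delta/(1+\gamma)}$ as $\delta\to\infty$. Thus, when $\gamma_+\neq1$ and there is no intermediate consumption, the worst upper tail exponent tends to one exponentially fast in the horizon. The extremal portfolio uses unbounded leverage. This is unavoidable, since bounded portfolio proportions give finite positive moments of every order.
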